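# The Generalized Minimum Branch Vertices Problem: Connectivity Threshold and Worst-Case Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized spanning tree of a clustered graph is a tree with exactly one vertex in each cluster. The Generalized Minimum Branch Vertices problem asks for such a tree with the fewest vertices of degree at least three. We determine, up to absolute constant factors, the vertex connectivity that guarantees a feasible solution. For $k\ge36$ clusters, each an independent set of at most $r\ge2$ vertices, the threshold is
$$r\cdot\min\{r+\ln k,\ \sqrt k\}.$$
When the connectivity $\kappa$ lies between a large constant multiple of this threshold and $rk/8$, the worst-case optimum is $\Theta(rk/\kappa)$, and a tree meeting this bound can be found in expected polynomial time. If $\kappa\ge Cr(r+\ln k)$, where $C$ is an absolute constant, then $r$ such trees cover all the vertices, and they are disjoint when every cluster has exactly $r$ vertices. Under the same condition we obtain the dimension and a family of facets of the associated polytope.

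**Keywords** Generalized network design · Spanning tree · Branch vertices · Vertex connectivity · Polyhedral analysis

**Mathematics Subject Classification** 05C40 · 90C35 · 90C57

## 1 Introduction

The *Generalized Minimum Branch Vertices* (GMBV) *problem* was introduced by Carrabs, Cerulli, D'Ambrosio and Laureana [1]. The vertices of a graph are divided into clusters, and one has to choose a representative of each cluster and join the representatives by a tree with as few branch vertices as possible. In the motivating optical application, the clusters are local networks and each branch vertex costs a switch. With singleton clusters this is the problem of Gargano et al. [2]. Its polytope was studied by Silvestri et al. [3], and its optimum in dense graphs was bounded by DeBiasio and Lo [4]. The feasible solutions are those of the Generalized Minimum Spanning Tree problem of Myung et al. [5].

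Clusters bring a new difficulty: a connected graph may have no feasible solution. For this reason, the polyhedral results of [1] assume the absence of *generalized cut vertices*, a condition which itself asserts that many feasible solutions exist. Ordinary vertex connectivity, by contrast, is easy to compute and is under the designer's control. We ask how much of it guarantees feasibility, and how many switches may then be needed.

We answer both questions up to constant factors. Suppose that there are $k\ge36$ clusters, each an independent set of at most $r\ge2$ vertices. The feasibility threshold has order $r\min\{r+\ln k,\sqrt k\}$. From a constant multiple of the threshold up to connectivity $rk/8$, the worst-case optimum at connectivity $\kappa$ has order $rk/\kappa$. For $r\le\sqrt k$, the order of connectivity needed for one tree already suffices to cover the whole graph by $r$ trees.

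The closest earlier work concerns graphs without clusters. Censor-Hillel, Ghaffari and Kuhn [6] studied packings of connected dominating sets in $\kappa$-connected graphs on $n$ vertices. With Giakkoupis and Haeupler [7], they found $\Omega(\kappa/\log^2n)$ disjoint ones. They also showed that sampling vertices independently with probability $p$ preserves connectivity when $\kappa p^2=\Omega(\log n)$, and that this is optimal. These results do not respect clusters. Taking $p=1/r$ suggests a threshold of order $r^2\log n$, whereas domination alone suggests $r\log n$. Neither is correct in general: for $r\le\sqrt k$ the answer is the sum $r^2+r\log k$.

Connected transversals have also been studied when every pair of clusters is dense, by Badakhshian et al. [8] and Lengler et al. [9], and McGuigan [10] treats other spanning structures in that setting. We make no density assumption. Our theorems can be viewed as counterparts, for connected transversals, of Haxell's theorem on independent transversals [11] and Alon's theorem on strong colouring [12]. We know of no earlier connectivity threshold for generalized spanning trees.

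As in [6], we first choose a dominating set and then join its components by paths with at most two inner vertices. One inner vertex of each path is chosen at random and the other by matroid methods. The main new tool is a sampling lemma that tolerates arbitrary clusters.

Section 2 fixes the notation and states the theorems. Section 3 contains the extremal instances. Section 4 establishes properties of highly connected clustered graphs, from which Sect. 5 constructs the trees. Section 6 draws the polyhedral consequences, and Sect. 7 concludes. Two auxiliary lemmas are proved in the Appendix.

## 2 Definition of the Problem and Notation

Throughout, $G=(V,E)$ has $n$ vertices and $m$ edges, and $V$ is partitioned into nonempty clusters $V_1,\dots,V_k$ of size at most $r$. Thus $n\le rk$. As in [1], no edge lies inside a cluster, and $h(v)$ is the index of the cluster of $v$.

A *transversal* meets every cluster exactly once, and a *partial transversal* meets every cluster at most once. A *generalized spanning tree* (*gst*) is a tree in $G$ whose vertex set is a transversal. A *branch vertex* of a tree has degree at least three in it.

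We call $X\subseteq V$ *connected* if $G[X]$ is connected. We call it *dominating* if every vertex of $G$, including those of $X$, has a neighbour in $X$. Every superset of a connected dominating set is connected and dominating. A *backbone* is a partial transversal that is connected and dominating. Hence every transversal containing a backbone carries a gst.

Put
$$\theta(r,k)=r\min\{r+\ln k,\sqrt k\},\qquad C_0=10^7,\qquad C=10^6C_0 .$$
The constants are not optimized.

**Theorem 2.1**

(a) *If $G$ is $\kappa$-connected and $\kappa\ge C\theta(r,k)$, then $G$ has a gst with at most $Crk/\kappa$ branch vertices. Such a tree can be found in expected polynomial time.*

(b) *For all $r\ge2$ and $k\ge36$, there is an instance with connectivity at least $\theta(r,k)/15$ and no gst.*

(c) *For all integers $r,k,\kappa$ with $1\le r\le\kappa\le rk/8$, there is a feasible $\kappa$-connected instance in which every gst has at least $rk/(16\kappa)$ branch vertices.*

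**Theorem 2.2** *Suppose that $G$ is $\kappa$-connected and*
$$\kappa\ge Cr(r+\ln k).\tag{1}$$
*Then $G$ has $r$ gsts that together cover $V$, each with at most $Crk/\kappa$ branch vertices. If every cluster has exactly $r$ vertices, their vertex sets partition $V$.*

For $r\le\sqrt k$ we have $r(r+\ln k)\le2\theta(r,k)$. So, for $2\le r\le\sqrt k$ and $k\ge36$, condition (1) is best possible up to a constant factor.

## 3 Extremal Instances

We use the fact that a $\kappa$-connected graph stays $\kappa$-connected when a vertex with at least $\kappa$ neighbours is added. The first obstruction comes from domination, as does the upper bound on packings in [6].

**Proposition 3.1** *For $r\ge2$ and $k\ge16$, there is an instance with connectivity at least $(r\ln k)/6$ and no gst.*

**Proof** Let $\ell=\lfloor\log_2k\rfloor-1\ge(\ln k)/2$. Take a complete $\ell$-partite graph whose parts are clusters of size $r$. Split the $i$th part into sets $X_i^0,X_i^1$ of size at least $\lfloor r/2\rfloor$. For each $\sigma\in\{0,1\}^\ell$, add a singleton cluster whose neighbourhood is $\bigcup_iX_i^{\sigma_i}$. Repeat one of these singletons until there are $k$ clusters.

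The connectivity is at least $\ell\lfloor r/2\rfloor\ge(r\ln k)/6$. Every transversal misses one of $X_i^0,X_i^1$ for each $i$, and therefore isolates some singleton. □

**Remark 3.1** For each fixed $r\ge2$, deciding feasibility is NP-complete on instances with connectivity at least $(r\ln k)/6$. Given a 3-SAT formula with $N\ge3$ variables and $M$ clauses, add $\ell=\lceil\log_2(N+M)\rceil$ new variables. Replace each clause by its $2^\ell$ extensions with all sign patterns on the new variables. Represent variables by split clusters and clauses by singletons, as above. A gst exists exactly when the formula is satisfiable. The connectivity is at least $\ell\lfloor r/2\rfloor$, and $k\le2^{2\ell+1}$.

The second obstruction comes from competition for the same representatives.

**Proposition 3.2** *If $3\le s\le r$ and $k\ge2s^2$, there is an instance with connectivity at least $(s-1)r/2$ and no gst.*

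**Proof** Let $H$ consist of $s-1$ clusters of size $r$, inducing a complete multipartite graph. Divide $H$ into as few *blocks* as possible, each of size at most $\lfloor r/s\rfloor$. There are at most $2s(s-1)$ blocks.

For $i=1,\dots,s$, take a copy $W_i=\{v_i:v\in H\}$ of $H$. Join $v$ to $v_i$, and join $u_i$ to $v_i$ whenever $u$ and $v$ lie in different blocks. For each block, all copies of its vertices form one cluster, which has at most $r$ vertices. Finally, add a singleton cluster $w_i$ with neighbourhood $W_i$ for each $i$. Repeat $w_1$ until there are $k$ clusters.

Delete fewer than $|H|/2$ vertices. Each of $H,W_1,\dots,W_s$ induces a complete multipartite graph and keeps more than $|H|/2\ge r$ vertices, so it stays connected. An edge of each matching between $H$ and $W_i$ survives, and each singleton keeps a neighbour. Thus the connectivity is at least $|H|/2$.

In a gst, the path from $w_i$ to $H$ uses an edge $vv_i$. Different indices $i$ need different vertices $v$, because all copies of $v$ lie in one cluster. The tree would therefore have $s$ vertices in $H$, which consists of only $s-1$ clusters. □

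**Proof of Theorem 2.1(b)** If $r\ge3$, apply Proposition 3.2 with $s=\min\{r,\lfloor\sqrt k/2\rfloor\}\ge3$. This gives connectivity at least $r\min\{r,\sqrt k\}/9$. Since
$$\theta(r,k)\le r\min\{r,\sqrt k\}+r\ln k,$$
the better of the two constructions has connectivity at least $\theta(r,k)/15$. If $r=2$, then $\theta(r,k)\le2r\ln k$, and Proposition 3.1 suffices. □

**Proof of Theorem 2.1(c)** Let $d=\lceil\kappa/r\rceil\le2\kappa/r$ and $p=\lfloor k/(3d+1)\rfloor$. Since $3d+1\le8\kappa/r\le k$, we have $p\ge rk/(16\kappa)$.

Partition $k$ vertices into cliques $X_1,\dots,X_p$ of size $d$ and independent sets $Y_1,\dots,Y_p$ of size at least $2d+1$. Join $X_i$ completely to $Y_i$, and to $X_{i+1}$ if $i<p$. This graph is $d$-connected. Every spanning tree has at least $2d+1$ edges between $X_i$ and $Y_i$, so it has a branch vertex in each $X_i$.

Now replace every vertex by a cluster of $r$ nonadjacent twins. The new graph is $rd$-connected, and each of its transversals induces the old graph. □

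## 4 Properties of Highly Connected Clustered Graphs

**Definition 4.1** A set $R\subseteq V$ is *$\kappa$-robust* if $R\setminus Z$ is connected and dominating for every $Z\subseteq V$ with $|Z|<\kappa$.

If $G$ is $\kappa$-connected, then $V$ is $\kappa$-robust. If $R$ is $\kappa$-robust, then every vertex of $G$ has at least $\kappa$ neighbours in $R$.

### 4.1 Link Graphs

Let $D$ be a dominating set and let $W\subseteq V\setminus D$. We call the components of $G[D]$ *nodes*. A vertex is *adjacent* to a node if it has a neighbour in that node.

**Definition 4.2** A *$\kappa$-link graph* for $(D,W)$ is a multigraph on the nodes, whose edges are called *links*. Every link has a *head* in $W$ and may have a *tail* in $W$, subject to the following conditions.

- (L1) A link with head $v$ and no tail joins two nodes adjacent to $v$. A link with head $v$ and tail $u$ joins a node adjacent to $v$ to a node adjacent to $u$, and $uv\in E$.
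- (L2) All links with the same head have a common end.
- (L3) Each vertex is the tail of at most one link.
- (L4) For every nonempty proper set $K$ of nodes, the links leaving $K$ have at least $\kappa$ distinct heads.

By (L1), if a set of links connects all the nodes, then $D$ together with the heads and tails of these links is connected.

We use the reduction lemma of Hind and Oellermann [13], in the form proved by Chekuri and Korula [14]. It was applied to tree packing by Cheriyan and Salavatipour [15]. We need the following case.

*Suppose that a graph has pairwise nonadjacent terminals, no two of which can be separated by deleting fewer than $\kappa$ non-terminals. Then any edge between two non-terminals can be either deleted or contracted so that this property is preserved.*

**Lemma 4.1** *If $D\cup(W\setminus Z)$ is connected for every $Z\subseteq W$ with $|Z|<\kappa$, then $(D,W)$ has a $\kappa$-link graph.*

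**Proof** In $G[D\cup W]$, contract every node to a terminal. Apply the reduction lemma, discarding loops, until no edge joins two non-terminals. The contracted edges form a forest on $W$, whose trees correspond to the remaining non-terminals.

Let $K$ be a nonempty proper set of nodes. The trees adjacent both to $K$ and to its complement separate these two sets in the reduced graph. Hence there are at least $\kappa$ such trees.

Root every tree, and choose for each $v\in W$ a node $a(v)$ adjacent to $v$. Create the following links with head $v$:

- a link without tail from $a(v)$ to each other node adjacent to $v$;
- a link with tail $u$ from $a(v)$ to $a(u)$, for each child $u$ of $v$ with $a(u)\ne a(v)$.

Conditions (L1)–(L3) are immediate. Consider a tree adjacent both to $K$ and to its complement. If its nodes $a(v)$ all lie on one side, some link without tail crosses the cut. Otherwise, some edge of the tree gives a crossing link. In both cases the tree contains the head of a crossing link, which proves (L4). □

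### 4.2 Sampling the Links

Fix a $\kappa$-link graph for $(D,W)$. A *state* $\omega$ assigns to every cluster $V_j$ that meets $W$ a value
$$\omega_j\in\{\text{idle},\text{open}\}\cup(V_j\cap W).$$
A link with head $v$ is *present* if $\omega_{h(v)}=v$ and, when the link has a tail, the cluster of the tail is open.

The proof below follows the expected number of components, as in Alon's work on network reliability [16]. It compares two partial derivatives, in the spirit of Aizenman and Grimmett [17]. Condition (L3) is what makes the comparison possible.

**Lemma 4.2** *Let $0<\beta\le1/4$. Suppose that the values $\omega_j$ are independent, that $\Pr(\omega_j=\mathrm{open})\ge\beta$, and that $\Pr(\omega_j=v)\ge\beta/r$ for all $v\in V_j\cap W$. Then the present links fail to connect all the nodes with probability at most*
$$n\exp\big(-\beta^2\kappa/(4r)\big).$$

**Proof** For $s\in[0,1]$, consider independent values with
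$$\Pr(\omega_j=\text{open})=\frac{\beta(1+s)}2,\qquad\Pr(\omega_j=v)=\frac{s\beta}r .$$
Each cluster is then idle with probability at least $1/2$. Making a cluster idle never creates a present link, so it suffices to prove the bound for this distribution at $s=1$.

Let $q(\omega)$ be the number of components of the graph formed by the nodes and the present links, and put $\Psi(s)=\mathbb E[q-1]$. Write $\omega^{j\to a}$ for $\omega$ with its $j$th value replaced by $a$. Define the nonnegative integers
$$g_j=q(\omega^{j\to\text{idle}})-q(\omega^{j\to\text{open}}),\qquad g_v=q(\omega^{h(v)\to\text{idle}})-q(\omega^{h(v)\to v}).$$
Differentiating the product measure gives
$$-\Psi'(s)=\frac\beta2\sum_j\mathbb Eg_j+\frac\beta r\sum_{v\in W}\mathbb Eg_v.\tag{2}$$

Order the links of each head arbitrarily. Call a link $e$ *new* in $\omega$ if its ends are not connected by the present links together with all earlier links having the same head as $e$. A new link stays new when a cluster is made idle.

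If the links with head $v$ touch $m_v\ge1$ components, then by (L2) exactly $m_v-1$ of them are new. When $q\ge2$, applying (L4) to each component gives $\sum_{v:\,m_v\ge2}m_v\ge\kappa q$. There are then at least $\kappa q/2$ new links, so
$$\sum_e\Pr(e\text{ is new})\ge\kappa\Psi/2.\tag{3}$$

Call a link with head $v$ *useful* if it is new in $\omega^{h(v)\to\text{idle}}$ and it has either no tail or a tail in an open cluster. The useful links with head $v$ are present in $\omega^{h(v)\to v}$. When they are added in order to the present links of $\omega^{h(v)\to\text{idle}}$, each joins two components. Hence
$$g_v\ge\#\{\text{useful links with head }v\}.\tag{4}$$

A new link without tail is useful. Now let $e$ have head $v$ and a tail in $V_j$. Then $j\ne h(v)$, since no edge lies inside a cluster. Obtain $\omega^\circ$ from $\omega$ by making both clusters idle. Obtain $\omega^+$ from $\omega^\circ$ by opening $V_j$.

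If $e$ is new in $\omega$, it is new in $\omega^\circ$. In that case either $q(\omega^\circ)>q(\omega^+)$, or the two states have the same components and $e$ is new in $\omega^+$. The states $\omega^\circ$ and $\omega^+$ do not depend on $\omega_j$ or $\omega_{h(v)}$, so
$$\Pr(e\text{ is useful})\ge\tfrac\beta2\Pr(e\text{ is new in }\omega^+),\qquad\mathbb Eg_j\ge\tfrac12\Pr\big(q(\omega^\circ)>q(\omega^+)\big).$$
It follows that
$$\Pr(e\text{ is new})\le\frac2\beta\Pr(e\text{ is useful})+2\,\mathbb Eg_j .$$

By (L3), at most $r$ links have their tail in $V_j$. Summing over all links and using (3) and (4), we get
$$\frac{\kappa\Psi}2\le\frac2\beta\sum_v\mathbb Eg_v+2r\sum_j\mathbb Eg_j .$$
Multiply by $\beta^2/(2r)$ and compare with (2), using $\beta^2\le\beta/2$. This yields $-\Psi'\ge\beta^2\kappa\Psi/(4r)$. Since $\Psi(0)\le n$ and $\Pr(q\ge2)\le\Psi$, the lemma follows. □

### 4.3 Splitting the Clusters

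**Lemma 4.3** *Let $R$ be $\kappa$-robust. Keep each cluster independently with probability $1/2$, and let $R'$ be the part of $R$ in the kept clusters. Then*
$$\Pr\big(R'\text{ is not }(\kappa/1000)\text{-robust}\big)\le2n\,e^{-\kappa/(300r)}.$$

**Proof** For each cluster, draw two further independent variables.

- The variable $\tau_j$ equals each vertex of $V_j\cap R$ with probability $1/(2r)$, and is void otherwise.
- The variable $\sigma_j$ equals "open" with probability $1/2$, equals each vertex of $V_j\cap R$ with probability $1/(2r)$, and is "idle" otherwise.

Let $D$ consist of the non-void $\tau_j$ of the kept clusters, and put $W=R\setminus D$. For every possible dominating $D$, fix a $\kappa$-link graph for $(D,W)$ by Lemma 4.1. Set $\omega_j=\sigma_j$ if $V_j$ is kept and $\sigma_j\notin D$, and let $\omega_j$ be idle otherwise.

Let $\mathcal F$ be the event that $D$ is not dominating, or that it is dominating and the present links do not connect all the nodes.

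Every vertex has at least $\kappa$ neighbours in $R$, so $D$ fails to dominate with probability at most $ne^{-\kappa/(4r)}$. Given $D$, the clusters remain independent. Each is kept with conditional probability at least $1/3$, because $\tau_j$ is void with probability at least $1/2$. Lemma 4.2 therefore applies with $\beta=1/6$, and
$$\Pr(\mathcal F)\le2n\,e^{-\kappa/(144r)}.\tag{5}$$

Now condition instead on a choice of kept clusters for which $R'$ is not $(\kappa/1000)$-robust. Fix $Z$ with $|Z|<\kappa/1000$ such that $R'\setminus Z$ is not a connected dominating set. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, with probability at least $e^{-|Z|/r}$ no $\tau_j$ lies in $Z$. Condition on such values of the $\tau_j$, so that $D\subseteq R'\setminus Z$.

If $D$ is not dominating, $\mathcal F$ occurs. Otherwise, let $Z^*$ consist of $Z$ and the heads of the links with tail in $Z$. By (L3), $|Z^*|\le2|Z|$. With probability at least $e^{-2|Z|/r}$, no $\sigma_j$ lies in $Z^*$. Then the heads and tails of all present links lie in $R'\setminus Z$. These links cannot connect all the nodes, since $R'\setminus Z$ would then contain a connected dominating set. So $\mathcal F$ occurs again.

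We have shown that
$$\Pr(\mathcal F)\ge e^{-3\kappa/(1000r)}\Pr\big(R'\text{ is not }(\kappa/1000)\text{-robust}\big).$$
Together with (5) and $1/144-3/1000>1/300$, this proves the lemma. □

The set $R\setminus R'$ has the same distribution as $R'$. Thus, if $4ne^{-\kappa/(300r)}<1$, we can split $R$ into two $(\kappa/1000)$-robust sets that meet no common cluster.

## 5 Construction of the Trees

### 5.1 Disjoint Backbones

**Proposition 5.1** *Let $R$ be $\kappa$-robust, with $\kappa\ge C_0r(r+\ln k)$. Then $R$ contains $r$ pairwise disjoint backbones $B_1,\dots,B_r$ such that every vertex of $G$ has at least $\kappa/(2000r)$ neighbours in each $B_i$.*

**Proof** Put $\kappa_1=\kappa/1000$. We make three random choices. By the hypothesis on $\kappa$ and $n\le rk$, each of the three failure probabilities below is less than $1/10$.

*Step 1: two groups of clusters.* By Lemma 4.3, a random split of the clusters into two groups divides $R$ into $\kappa_1$-robust sets $R_1$ and $R_2$. The failure probability is at most $4ne^{-\kappa/(300r)}$. Fix a successful outcome.

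*Step 2: dominating sets.* Colour each cluster of the first group by an independent, uniformly random injection into $\{1,\dots,r\}$. Let $D_i$ be the set of vertices of $R_1$ with colour $i$.

The number of neighbours of a given vertex in $D_i$ is a sum of independent indicators, one per cluster, with mean at least $\kappa_1/r$. By Chernoff's bound, all these numbers are at least $\kappa_1/(2r)$, except with probability at most $rne^{-\kappa_1/(8r)}$. Fix a successful outcome.

Each $D_i$ is dominating, and $R_2$ is $\kappa_1$-robust. By Lemma 4.1, the pair $(D_i,R_2)$ has a $\kappa_1$-link graph $\Gamma_i$.

*Step 3: heads.* Independently declare each cluster of the second group *open* with probability $1/2$. Colour each of its other clusters by a random injection as before, and let $S_i$ be the set of vertices of $R_2$ that receive colour $i$.

This defines a state for $\Gamma_i$. An open cluster has the value open, a cluster containing $v\in S_i$ has the value $v$, and the others are idle. Let $\Lambda_i$ be the multigraph of present links of $\Gamma_i$, after contracting those without tail and discarding loops. Every edge of $\Lambda_i$ has its head in $S_i$ and its tail in an open cluster.

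We claim that each $\Lambda_i$ is $32r$-edge-connected, or has a single node, with high probability. For the analysis only, make each open cluster idle independently with probability $1/2$. Lemma 4.2 applies to the resulting state with $\beta=1/4$. So its present links fail to connect all the nodes with probability at most $ne^{-\kappa_1/(64r)}$.

On the other hand, if $\Lambda_i$ has a cut with fewer than $32r$ edges, this thinning removes all of them with probability at least $2^{-32r}$. Hence the probability that some $\Lambda_i$ has such a cut is at most
$$r\,2^{32r}\,n\,e^{-\kappa_1/(64r)}.$$
Fix an outcome in which none does.

*Step 4: tails.* By the Tutte–Nash-Williams theorem [18], each $\Lambda_i$ has $16r$ edge-disjoint spanning trees. So the direct sum of the graphic matroids of $\Lambda_1,\dots,\Lambda_r$ has $16r$ disjoint bases.

Assign an edge of $\Lambda_i$ with tail $u$ to *row* $u$ and *column* $(h(u),i)$. By (L3), every row and every column has at most $r$ elements. Lemma A.2 gives a base with at most one element in each row and column. This base consists of a spanning tree of each $\Lambda_i$. Let $U_i$ be the set of tails of the $i$th tree, and put
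$$B_i=D_i\cup S_i\cup U_i .$$

The sets $D_i$, $S_i$ and $U_i$ lie in three different kinds of clusters. The injective colourings and the column condition show that $B_i$ is a partial transversal. The colourings and the row condition show that the $B_i$ are disjoint. The chosen links and the contracted links connect all the nodes of $\Gamma_i$, and $D_i$ is dominating. Thus $B_i$ is a backbone. The bound on the number of neighbours comes from Step 2. □

**Proof of Theorem 2.2** Apply Proposition 5.1 with $R=V$. Suppose that exactly $b$ of the backbones meet a cluster $V_j$. Then at most $r-b$ vertices of $V_j$ are unused, and we give them to distinct backbones that miss $V_j$. Any backbone that still misses $V_j$ receives an arbitrary vertex of it.

We obtain $r$ transversals that cover $V$. They are disjoint if all clusters have size $r$. Each induces a connected graph on $k$ vertices with minimum degree at least $\kappa/(2000r)$. By Lemma A.1, each carries a gst with at most $12000\,rk/\kappa$ branch vertices. □

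### 5.2 Large Clusters

When $r$ exceeds $\sqrt k$, a direct argument is better. It grows a tree greedily, in the manner of Kleitman and West [19].

**Proposition 5.2** *If $G$ is $\kappa$-connected and $\kappa\ge100r\sqrt k$, then some transversal induces a connected graph with minimum degree at least $\kappa/(8r)$.*

**Proof** We grow a connected partial transversal $T$ from a single vertex. Let $V_T$ be the union of the clusters that meet $T$. Let $N_T$ be the set of vertices with a neighbour in $T$, and put $A=N_T\setminus V_T$. Call a vertex *poor* if it has more than $\kappa/2$ neighbours outside $N_T$. No vertex of $T$ is poor.

Each step will add at most three vertices to $T$, one of them poor. It therefore enlarges $N_T$ by more than $\kappa/2$, and there are at most $2n/\kappa$ steps. Throughout the process,
$$|V_T|\le r(1+6n/\kappa)\le7r^2k/\kappa\le\kappa/4 .$$
In particular, $G-V_T$ is connected, and every vertex that is not poor has at least $\kappa/4>r$ neighbours in $A$.

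Suppose that some vertex outside $V_T$ is poor. If a poor vertex lies in $A$, add it to $T$. Otherwise, since $A$ is nonempty, $G-V_T$ has an edge $pw$ with $w$ poor and $p$ not poor. Choose a neighbour $a\in A$ of $p$ outside the cluster of $w$, and add $a,p,w$ to $T$. These three vertices lie in distinct clusters.

At the end, every vertex of $T\cup(V\setminus V_T)$ has at least $\kappa/4$ neighbours in $A$. Extend $T$ to a transversal $X$ as follows. Choose independently a uniform vertex of $V_j\cap A$ whenever this set is nonempty, and an arbitrary vertex of each remaining cluster.

Condition on the representative of one cluster. Its number of neighbours in $X\cap A$ is a sum of independent indicators with mean at least $\kappa/(4r)$. By Chernoff's bound, all $k$ representatives have at least $\kappa/(8r)$ such neighbours, except with probability at most $ke^{-\kappa/(32r)}<1/2$. Since $T\cup(X\cap A)$ is connected, so is $X$. □

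**Proof of Theorem 2.1(a)** If $r+\ln k\le\sqrt k$, use Theorem 2.2. Otherwise use Proposition 5.2 and Lemma A.1.

Both constructions succeed with probability at least $1/2$ and take polynomial time. The link graphs are computed by maximum flows, and the lemmas of the Appendix are algorithmic. The random experiments inside the proofs of Lemmas 4.2 and 4.3 serve only the analysis. The output can be checked, so we repeat the construction until it succeeds. □

## 6 Polyhedral Analysis

In this section $G$ is $\kappa$-connected and satisfies (1). The polytope $P(G)$ of [1] is the convex hull of the binary vectors $(x,y,z)\in\mathbb R^{m+2n}$ with two properties. First, $x$ and $y$ are the incidence vectors of the edges and the vertices of a gst. Second, $z_v=1$ for each of its branch vertices $v$. It satisfies the $k+1$ independent equations
$$x(E)=k-1,\qquad y(V_j)=1\quad(j=1,\dots,k).\tag{6}$$

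Removing at most $\kappa/(2r)$ clusters from $V$ leaves a $(\kappa/2)$-robust set. By Proposition 5.1, some backbone avoids these clusters. Hence any forest on representatives of these clusters can be *completed* to a gst. We take a spanning tree of the backbone and join each component of the forest to it by one edge, at any prescribed vertex of the component. A representative of each remaining cluster is attached to the backbone as a leaf. The rest of the tree can be kept fixed while the forest varies.

In [1], $v$ is a *generalized cut vertex* if it has a neighbour that belongs to no gst of $G-V_{h(v)}$. Assumption (A1) there states that no such vertex exists. Assumption (A2) states that vertices can be deleted one at a time, until all clusters are singletons, without creating one.

**Proposition 6.1** *Every vertex and every edge of $G$ belongs to a gst, and $G$ satisfies* (A1) *and* (A2).

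**Proof** The first statement follows by completion. For the second, two rounds of Lemma 4.3, followed by Proposition 5.1, give three backbones no two of which meet a common cluster. Extend their union to a transversal $X$.

Let $X\subseteq Y\subseteq V$, and let $u,v\in Y$ be adjacent. One of the three backbones avoids the clusters of both $u$ and $v$. It extends to a gst of $G[Y]-V_{h(v)}$ containing $u$. So $G[Y]$ has no generalized cut vertex, and the vertices outside $X$ may be deleted in any order. □

The next formula was obtained in [1] under (A1) and (A2). We give a short direct proof.

**Proposition 6.2** $\dim P(G)=m+2n-k-1$.

**Proof** Suppose that $a\cdot x+b\cdot y+c\cdot z$ is constant on $P(G)$. Every vertex $w$ is a leaf of some gst, so $c_w=0$.

Let $p,p'$ be neighbours of $w$ in different clusters. Complete a forest containing $p$, $p'$ and the leaf $w$, attached first to $p$ and then to $p'$. This gives $a_{wp}=a_{wp'}$. Since $w$ has neighbours in at least two clusters and $G$ is connected, $a$ is constant.

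Finally, exchanging a leaf for another vertex of its cluster shows that $b$ is constant on each cluster. The equation is therefore a combination of (6). □

The following inequalities are valid by [1, Proposition 5.6]. The facet result given for them in [1] requires, among other things, that $v$ be adjacent to every vertex of three clusters. Here that hypothesis is not needed.

**Proposition 6.3** *Let $v\in V$, and let $J$ be a family of clusters, each containing a neighbour of $v$, with $4\le|J|\le\kappa/(2r)-4$. Let $H$ be the set of neighbours of $v$ in these clusters. Then*
$$\sum_{u\in H}x_{vu}-2y_v\le(|J|-2)z_v\tag{7}$$
*defines a facet of $P(G)$.*

**Proof** The inequality is strict when $v$ is a leaf and $z_v=1$. Equality holds at the following completions, where $z_w=1$ for $w\ne v$ unless stated otherwise:

1. the forest contains a path $uvu'$ with $u,u'\in H$, joined to the backbone at $u$, and $z_v=0$;
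2. the forest contains a star with centre $v$ and one leaf of $H$ in each cluster of $J$, joined to the backbone at a leaf, and $z_v=1$;
3. another vertex represents the cluster of $v$, and $z_v=0$.

Let $a\cdot x+b\cdot y+c\cdot z=\alpha$ hold on the face. Let $w\ne v$. In a completion of type 1 whose backbone avoids the cluster of $w$, this vertex need not be a branch vertex. Hence $c_w=0$.

Let $wp$ be an edge not incident to $v$. Choose a neighbour $p'$ of $w$ outside the clusters of $J$, $v$ and $p$. We attach $w$ as a leaf, first to $p$ and then to $p'$. If $w$ or $p$ lies in the cluster of $v$, we do so in a completion of type 3. Otherwise we use type 1, with $u,u'$ outside the clusters of $w$ and $p$, which is possible since $|J|\ge4$. Thus $a_{wp}=a_{wp'}$.

The vertex $w$ has neighbours in at least $\kappa/r$ clusters, so any two such edges at $w$ can be compared with a common $p'$. As $G-v$ is connected, $a$ is constant on its edges. Exchanging leaves in completions of type 1 or 3 then shows that $b$ is constant on each $V_j\setminus\{v\}$.

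Using (6), we may assume that all these constants vanish. We may also assume that $\alpha=0$. This follows from type 3 if $|V_{h(v)}|>1$, and can be arranged using $y_v=1$ otherwise.

If $w\notin H$ is a neighbour of $v$, attach it either to $v$ or to the backbone in a completion of type 2. This gives $a_{vw}=0$. Type 1 gives $a_{vu}+a_{vu'}+b_v=0$ for all $u,u'\in H$ in different clusters. Hence the coefficients $a_{vu}$ with $u\in H$ have a common value $\gamma$, and $b_v=-2\gamma$. Type 2 now gives $c_v=-(|J|-2)\gamma$. Modulo (6), the equation is a multiple of the equality form of (7). □

## 7 Conclusions

For $k\ge36$ independent clusters of size at most $r\ge2$, the connectivity that guarantees feasibility of the GMBV problem has order $r\min\{r+\ln k,\sqrt k\}$. From a constant multiple of this value up to $rk/8$, the worst-case optimum has order $rk/\kappa$. Under (1), $r$ feasible trees cover the graph, and the assumptions (A1) and (A2) of [1] hold automatically.

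Our constants are far apart, and the leading constants remain open. It would also be interesting to know whether $\ln k$ can be replaced by the logarithm of the maximum degree in the feasibility bound.

## Appendix

The first lemma concerns graphs without clusters. Its combination of greedy choice and Hall's theorem is close to the star-matching argument of DeBiasio and Lo [4].

**Lemma A.1** *A connected graph with $k$ vertices and minimum degree at least $\delta>0$ has a spanning tree with at most $6k/\delta$ branch vertices.*

**Proof** Call a vertex *covered* if it is a chosen *centre* or is adjacent to one. As long as some closed neighbourhood contains at least $\delta/2$ uncovered vertices, choose its vertex as a new centre. This gives $b\le2k/\delta$ centres.

Let $U$ be the set of vertices still uncovered. Every vertex has fewer than $\delta/2$ neighbours in $U$. So every vertex of $U$ has more than $\delta/2$ covered neighbours, none of which is a centre. By Hall's theorem, $U$ can be matched into the covered vertices that are not centres.

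Add to this matching one edge from each covered non-centre to a centre. The result is a spanning forest with $b$ components, in which only centres can be branch vertices. Joining the components by $b-1$ edges creates at most $2(b-1)$ further branch vertices. □

The second lemma uses the iterative relaxation method of Király, Lau and Singh [20]. The standard facts on matroid union and matroid polytopes can be found in [18].

**Lemma A.2** *Let the ground set of a matroid $M$ be partitioned into rows, and also into columns, each of size at most $r$. If $M$ has $16r$ disjoint bases, then it has a base with at most one element in every row and every column. Given an independence oracle, such a base can be found in polynomial time.*

**Proof** Call rows and columns *lines*. For $d\le16$, let $M_d$ be the union of $d$ copies of $M$. Its bases are the unions of $d$ disjoint bases of $M$. Thus $M_{16}$ has $r$ disjoint bases. Their average lies in its base polytope and satisfies $x(L)\le1$ for every line $L$.

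Repeat the following step. Take a vertex $x$ of the current polytope and fix its integral coordinates. Then drop the constraint of every line with at most four fractional coordinates.

If $x$ has $f>0$ fractional coordinates, some constraint is dropped. Otherwise, each remaining line has at least five of them, so at most $2f/5$ lines remain. The tight rank constraints are spanned by those of a chain of sets. Each difference of consecutive sets has an integral sum, so it contains either no fractional coordinate or at least two. The chain therefore gives at most $f/2$ independent equations on the fractional coordinates. Since $2f/5+f/2<f$, the point $x$ would not be a vertex.

When a line is dropped, it has at most four nonzero coordinates, and its zero coordinates stay fixed. The process thus ends with a base $B$ of $M_{16}$ having at most four elements in each line.

We now use a consequence of Edmonds' matroid intersection theorem. Suppose that the union of four disjoint bases of a matroid has at most four elements in each class of a partition. Then this union contains a base with at most one element in each class. Indeed, the average of the four bases lies in the intersection of the base polytope with the polytope of the partition matroid, and this intersection is integral.

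The set $B$ is the union of four disjoint bases of $M_4$. Hence it contains a base $B'$ of $M_4$ with at most one element in each row. In turn, $B'$ is the union of four disjoint bases of $M$, and has at most four elements in each column. So it contains the required base. All steps are polynomial, by matroid union, matroid intersection and linear programming over matroid polytopes. □
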